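# A Pathwise Comparison of Restricted Lagrangian Duals for Multistage Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for a multistage stochastic mixed-integer program can be computed by dualizing either its state equations or its nonanticipativity constraints, with multipliers confined to the span of given basis functions. Daryalal, Bodur and Luedtke proved that, for any basis functions in the first dual, there are basis functions in the second that give a bound at least as strong. Their proof passes through convex primal characterizations of both duals. We give a direct proof. After one substitution of multipliers, the two duals minimize, on each sample path, the same function over two nested sets. The argument uses no convex hulls and no duality theorem. It needs fewer basis functions, and it also applies to sample average approximations and, under moment conditions, to general distributions.

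## 1. Introduction

In *multistage stochastic mixed-integer programming* (MSMIP), decisions alternate with observations of a stochastic process, and some decisions must be integer. Two kinds of constraints couple these decisions. *State equations* connect each stage to the previous one, and *nonanticipativity* forbids the use of information that has not yet been revealed. Dualizing the former gives the *stagewise* (SW) dual, and dualizing the latter gives the *nonanticipative* (NA) dual.

The multipliers in both duals are functions of the observations, so optimizing over all of them is rarely practical. Daryalal et al. (2024) introduced *Lagrangian dual decision rules* (LDDRs), which allow only linear combinations of finitely many basis functions. Their main theorem (Theorem 1 in their paper) says that every restricted SW dual is dominated by a suitably restricted NA dual. This paper gives a simpler proof of that theorem.

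### 1.1. Related Literature

Earlier comparisons of such bounds follow two approaches.

The first compares *primal characterizations*. Dentcheva and Römisch (2004) use convex equivalents of the unrestricted duals to show that the NA bound dominates the SW bound. Daryalal et al. (2024) take the same route for restricted duals on a finite scenario tree. They first use extreme points, extreme rays and linear programming duality to characterize a general restricted Lagrangian dual, and specialize the result to both duals. They then take conditional expectations of an optimal solution of the NA characterization, and check the objective value and both groups of constraints of the SW characterization. We know of no other proof of their theorem.

The second approach, which we follow, *transfers multipliers* from one relaxation to another. In deterministic integer programming, Guignard and Kim (1987) show that Lagrangian decomposition dominates ordinary Lagrangian relaxation. There, the multipliers of the copy constraints can be taken to be the original multipliers times the constraint matrix. For stochastic dynamic programs, Brown and Smith (2014) and Ye et al. (2014) build information relaxation penalties from the value functions of a Lagrangian relaxation, and show that these improve its bound. The proof of Theorem 3 in Ye et al. (2014) compares the bounds scenario by scenario, as ours does, although the constraints dualized there link subsystems within a stage. In convex stochastic control, Pennanen and Perkkiö (2022, Section 6.3) obtain a reduced dual by expressing the nonanticipativity multipliers through those of the system equations.

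Our substitution is of the same kind as these, and we do not claim the idea as new. What we add is the observation that it maps LDDRs to LDDRs and proves the restricted comparison on its own.

### 1.2. Our Contributions

- **A direct proof.** The theorem follows from one algebraic identity, equation (10), and one set inclusion. On a finite scenario tree, the only probabilistic tools are the elementary properties of conditional expectation.
- **Fewer basis functions.** If the SW dual has $K_t$ basis functions at stage $t$, we use $K_{t+1}$ at stage $t$ of the NA dual, where the original construction uses $K_t+K_{t+1}$. We show that both constructions give the same bound.
- **A pathwise inequality.** The comparison holds for every choice of SW weights and on every sample path. It therefore holds for sample averages and extends beyond finite trees.

Section 2 defines the two duals and derives their subproblems. Section 3 proves the theorem and its consequences, and Section 4 concludes. The Appendix treats general distributions.

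**Notation.** We write $[T]=\{1,\dots,T\}$, and sums over $t$ run over $[T]$. Dependence on the sample path is suppressed. We set $x_0=y_0=0$, and any term carrying the stage index $T+1$ is zero.

## 2. Problem Statement

Let $\xi_1,\dots,\xi_T$ be random vectors, with $\xi_1$ deterministic. Write $\xi^t=(\xi_1,\dots,\xi_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\xi^t]$. A sequence is *adapted* if its $t$-th member is a function of $\xi^t$. The MSMIP problem is

$$
\min_{x\ \text{adapted}}\Big\{\mathbb E\sum_t c_t^\top x_t\;:\;A_tx_t+B_tx_{t-1}=b_t,\ \ x_t\in X_t,\ \ t\in[T]\Big\},\tag{1}
$$

where $X_t=\{z\in\mathbb Z^{p_t}\times\mathbb R^{n_t-p_t}:C_tz\ge d_t\}$ and the data $c_t,A_t,B_t,b_t,C_t,d_t$ are adapted. On each sample path, define

$$
X=X_1\times\dots\times X_T,\qquad Y=\{y\in X:\ A_ty_t+B_ty_{t-1}=b_t,\ t\in[T]\}.
$$

**Assumption 1.** There are finitely many sample paths, each with positive probability.

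**Assumption 2.** On every sample path, $X$ is compact and $Y$ is nonempty.

Both assumptions hold in the setting of the theorem of Daryalal et al. (2024), where relatively complete recourse makes $Y$ nonempty.

We derive the usual subproblems of the two duals here, so that nothing needs to be quoted. Both derivations use the fact that, for random vectors $u$ and $v$,

$$
\mathbb E\big[u^\top\mathbb E_tv\big]=\mathbb E\big[(\mathbb E_tu)^\top v\big].\tag{2}
$$

Indeed, conditioning on $\xi^t$ shows that each side equals $\mathbb E[(\mathbb E_tu)^\top\mathbb E_tv]$.

### 2.1. Stagewise Lagrangian Dual

For adapted multipliers $\pi$, the SW relaxation has value

$$
\mathfrak L^{\rm SW}(\pi)=\min_{x\ \text{adapted},\ x\in X}\ \mathbb E\sum_t\Big[c_t^\top x_t+\pi_t^\top(A_tx_t+B_tx_{t-1}-b_t)\Big].
$$

Collect the terms containing $x_t$, and apply (2) with $u=B_{t+1}^\top\pi_{t+1}$ and $v=x_t=\mathbb E_tx_t$. The objective becomes $\mathbb E f_\pi(x)$, where

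$$
f_\pi(x)=\sum_t\Big[\big(c_t+A_t^\top\pi_t+\mathbb E_t[B_{t+1}^\top\pi_{t+1}]\big)^\top x_t-\pi_t^\top b_t\Big].\tag{3}
$$

The set $X_t$ and the coefficient of $x_t$ depend only on $\xi^t$. Choosing a minimizer of the $t$-th summand for each history $\xi^t$ thus gives an adapted policy that minimizes $f_\pi$ over $X$ on every path. Hence

$$
\mathfrak L^{\rm SW}(\pi)=\mathbb E\Big[\min_{x\in X}f_\pi(x)\Big].\tag{4}
$$

### 2.2. Nonanticipative Lagrangian Dual

Now let the decisions $y\in Y$ depend on the whole path $\xi^T$, and dualize the nonanticipativity constraints $y_t=\mathbb E_ty_t$. For multipliers $\gamma_t$, which may also depend on the whole path, the NA relaxation has value

$$
\mathfrak L^{\rm NA}(\gamma)=\min_{y(\cdot)\in Y}\ \mathbb E\sum_t\Big[c_t^\top y_t+\gamma_t^\top(y_t-\mathbb E_ty_t)\Big].
$$

By (2) with $u=\gamma_t$ and $v=y_t$, the objective equals $\mathbb E g_\gamma(y)$, where

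$$
g_\gamma(y)=\sum_t\big(c_t+\gamma_t-\mathbb E_t\gamma_t\big)^\top y_t.\tag{5}
$$

No constraint links different paths, so

$$
\mathfrak L^{\rm NA}(\gamma)=\mathbb E\Big[\min_{y\in Y}g_\gamma(y)\Big].\tag{6}
$$

## 3. Lagrangian Dual Decision Rules

### 3.1. Restricted Lagrangian Duals

Let $\Phi_t$ be a matrix function of $\xi^t$ whose $K_t$ columns are the SW basis functions at stage $t$. Let $\Psi_t$ be a matrix function of $\xi^T$ whose columns are the NA basis functions at stage $t$. LDDRs require $\pi_t=\Phi_t\beta_t$ and $\gamma_t=\Psi_t\alpha_t$, where the weights $\beta_t$ and $\alpha_t$ are deterministic real vectors. We abbreviate these rules as $\pi=\Phi\beta$ and $\gamma=\Psi\alpha$. The restricted bounds are

$$
\nu_R^{\rm SW}(\Phi)=\sup_\beta\ \mathfrak L^{\rm SW}(\Phi\beta),\qquad
\nu_R^{\rm NA}(\Psi)=\sup_\alpha\ \mathfrak L^{\rm NA}(\Psi\alpha).\tag{7}
$$

### 3.2. Bound Comparison

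Each of (3) and (5) contains one conditional expectation per stage. We choose $\gamma$ so that these two terms coincide.

**Theorem 1.** *Given any SW basis functions $\Phi$, define*

$$
\Psi_t=B_{t+1}^\top\Phi_{t+1}\quad(t<T),\qquad \Psi_T=0.\tag{8}
$$

*Then*

$$
\nu_R^{\rm SW}(\Phi)\le\nu_R^{\rm NA}(\Psi).
$$

*More precisely, for any weights $\beta$, the weights $\alpha_t=-\beta_{t+1}$ satisfy, on every sample path,*

$$
\min_{x\in X}f_{\Phi\beta}(x)\ \le\ \min_{y\in Y}g_{\Psi\alpha}(y).\tag{9}
$$

*Proof.* Put $\pi=\Phi\beta$ and $\gamma=\Psi\alpha$, so that $\gamma_t=-B_{t+1}^\top\pi_{t+1}$. When we subtract (5) from (3), the costs and the conditional expectations cancel. Shifting the index in the $B$ terms gives

$$
\begin{aligned}
f_\pi(y)-g_\gamma(y)&=\sum_t\Big[\big(A_t^\top\pi_t+B_{t+1}^\top\pi_{t+1}\big)^\top y_t-\pi_t^\top b_t\Big]\\
&=\sum_t\pi_t^\top\big(A_ty_t+B_ty_{t-1}-b_t\big).
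\end{aligned}\tag{10}
$$

The last sum vanishes on $Y$. Since $Y\subseteq X$,

$$
\min_X f_\pi\ \le\ \min_Y f_\pi\ =\ \min_Y g_\gamma,
$$

which is (9). Taking expectations and using (4) and (6), we get $\mathfrak L^{\rm SW}(\Phi\beta)\le\mathfrak L^{\rm NA}(\Psi\alpha)\le\nu_R^{\rm NA}(\Psi)$. Taking the supremum over $\beta$ completes the proof. ∎

The same identity gives the unrestricted comparison of Dentcheva and Römisch (2004) for model (1).

**Corollary 1.** *With $\pi$ ranging over all adapted multipliers and $\gamma$ over all multipliers, $\sup_\pi\mathfrak L^{\rm SW}(\pi)\le\sup_\gamma\mathfrak L^{\rm NA}(\gamma)$.*

*Proof.* Given $\pi$, set $\gamma_t=-B_{t+1}^\top\pi_{t+1}$. This relation is all that (10) requires, so $\mathfrak L^{\rm SW}(\pi)\le\mathfrak L^{\rm NA}(\gamma)$ as above. ∎

### 3.3. Choice of Basis Functions

Daryalal et al. (2024) prove their theorem with the larger family

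$$
\widetilde\Psi_t=\big[\,A_t^\top\Phi_t\ \ \ B_{t+1}^\top\Phi_{t+1}\,\big]\quad(t<T),\qquad\widetilde\Psi_T=A_T^\top\Phi_T.
$$

The next proposition shows that Theorem 1 also covers this construction. It rests on a cancellation that those authors use for standard basis functions in their Proposition 1.

**Proposition 1.** *With $\Psi$ as in (8), $\nu_R^{\rm NA}(\widetilde\Psi)=\nu_R^{\rm NA}(\Psi)$.*

*Proof.* The multipliers generated by $\widetilde\Psi_t$ are those of the form $\gamma_t=A_t^\top\Phi_t\alpha_t'+\Psi_t\alpha_t$. The first summand is a function of $\xi^t$, so it cancels in $\gamma_t-\mathbb E_t\gamma_t$. Thus $g_\gamma=g_{\Psi\alpha}$, and the claim follows from (6). ∎

The block $B_{t+1}^\top\Phi_{t+1}$, in contrast, cannot be dropped in general.

**Example 1.** Let $T=2$ and $X_1=X_2=\{0,1\}$, with the single state equation $x_2-x_1=0$. The cost is $\xi_2x_2$, where $\xi_2=\pm1$ with equal probability. Take $\Phi_2=\xi_2$. The weight $\beta_2=-1$ gives $f_\pi\equiv0$, so $\nu_R^{\rm SW}(\Phi)\ge0$. If the NA dual uses only the block $A_t^\top\Phi_t$, then $g_\gamma(y)=\xi_2y_2$ for all weights, and its bound is $-1/2$. The multiplier of Theorem 1 is $\gamma_1=-\xi_2$. It gives $g_\gamma(y)=\xi_2(y_2-y_1)$, which is zero on $Y$.

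### 3.4. Sample Average Approximation

In computations, the outer expectations in (4) and (6) are replaced by averages over sampled paths, while the subproblems are left unchanged.

**Corollary 2.** *Let $\Psi$ be as in (8). Suppose that both problems in (7) are approximated in this way, using the same paths and the same probabilities. Then the optimal value of the sampled SW problem is at most that of the sampled NA problem.*

*Proof.* The map $\beta\mapsto\alpha$ in Theorem 1 does not depend on the path. Average (9) over the sample, bound the right side by its supremum over $\alpha$, and take the supremum over $\beta$. ∎

## 4. Conclusion

With $\gamma_t=-B_{t+1}^\top\pi_{t+1}$, the NA subproblem on a sample path is the SW subproblem with the state equations restored, so its value cannot be smaller. Because this substitution is linear, it carries decision rules to decision rules. These two facts prove the comparison of the restricted duals. They also convert any SW weights, optimal or not, into starting weights for the NA dual whose bound is at least as good.

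## Appendix. General Distributions

This appendix goes beyond the original theorem and is not used above. Drop Assumption 1. Let all data, policies, multipliers and basis functions be measurable, and let the constraints and Assumption 2 hold almost surely. Suppose also that:

1. there is a square-integrable random variable $R$ such that, almost surely, $\|x\|\le R$ for all $x\in X$;
2. the entries of $c_t$, $A_t^\top\Phi_t$ and $B_{t+1}^\top\Phi_{t+1}$ are square integrable, and those of $\Phi_t^\top b_t$ are integrable.

**Proposition 2.** *Under these conditions Theorem 1 remains true, with (9) holding outside a null set that does not depend on $\beta$.*

*Proof.* Fix a version $M_t$ of $\mathbb E_t\Psi_t$. Use $M_t\beta_{t+1}$ for the conditional expectation in (3), and $M_t\alpha_t$ for the one in (5). Then (10), and hence (9), holds for all $\beta$ on every path where $X$ is compact and $Y$ is nonempty. It remains to justify (4) and (6) for $\pi=\Phi\beta$ and $\gamma=\Psi\alpha$.

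By condition 1, every policy with values in $X$ is square integrable. By condition 2 and the Cauchy–Schwarz inequality, every term of the two Lagrangians is integrable, and both uses of (2) are valid. The two objectives therefore equal $\mathbb E f_\pi(x)$ and $\mathbb E g_\gamma(y)$, as before.

To choose the pathwise minimizers measurably, we use the following special case of Rockafellar and Wets (1998, Theorems 14.36 and 14.37). Consider minimizing a linear function over those points of a fixed closed subset of $\mathbb R^n$ that satisfy finitely many linear equations and inequalities, where all coefficients are measurable with respect to a $\sigma$-field $\mathcal G$. Then the optimal value is $\mathcal G$-measurable, the event that it is attained belongs to $\mathcal G$, and on this event there is a $\mathcal G$-measurable minimizer.

Applying this result to the $t$-th summand of $f_\pi$ over $X_t$, with $\mathcal G=\sigma(\xi^t)$, gives an adapted policy that minimizes $f_\pi$ almost surely. This proves (4). Applying it to $g_\gamma$ over $Y$, with $\mathcal G=\sigma(\xi^T)$, proves (6). ∎

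Since the null set does not depend on $\beta$, Corollary 2 also holds with probability one when the paths are sampled from the distribution of $\xi^T$.
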